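# HIGHER DIFFERENTIABILITY AND CONVERGENCE RATES FOR SHAPE DERIVATIVES WITH VARIATIONAL INEQUALITIES AS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-dependent variational inequalities with a sign constraint in an energy space such as $H^{1/2}$ are considered. For uniformly convex energies with Hölder continuous second derivatives, the state is shown to have Sobolev regularity $H^{1+\kappa}$ in the parameter for some $\kappa>0$. No comparison principle, strict complementarity or regularity of the contact set is assumed. The result is applied to a non-penetrating Barenblatt crack along a planar Lipschitz line, under a smallness condition on the cohesion and Hölder conditions on the data. Along shape flows of class $C^{1,\gamma}$ in the parameter, the penalized shape derivatives converge in mean square to the shape derivative of the unpenalized problem, at an algebraic rate.

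## 1. Introduction

In this paper we pass to the limit, with a rate, in shape derivatives obtained by penalizing a variational inequality (VI). The model is the identification of a breaking line with contact and cohesion from a boundary measurement.

*2020 Mathematics Subject Classification.* 49J40, 49K40, 49Q10, 46E35, 74R99.

*Key words and phrases.* Shape optimization, variational inequality, penalization, fractional Sobolev space, convergence rate, non-penetrating crack.

The starting point is the work of Kovtunenko and Kunisch [13]. For a fixed penalty parameter $\varepsilon>0$, their Theorems 3.1 and 4.1 differentiate an objective evaluated on a linearized penalty equation. Their Theorem 3.2 takes subsequential limits of states and adjoints as $\varepsilon\to0^+$. They point out that the argument does not reach the derivative, because the slope of the penalty is unbounded.

One-sided derivatives for VI go back to Mignot [16] and Haraux [11]. For shape perturbations see [1, 12, 20], and for more general inequalities see [5, 21]. Christof and Wachsmuth [6, 7] prove Newton differentiability of obstacle problems with respect to the load, using a pointwise convexity that rests on the comparison principle. The closest results on the penalty limit also concern obstacle problems. Luft, Schulz and Welker [14] prove convergence of regularized shape derivatives under structural assumptions on the active sets. Alphonse and Wachsmuth [2] identify weak limits of penalized derivatives as Bouligand subgradients. To our knowledge, neither a gain of smoothness in the parameter nor a rate for the derivatives has been published for elliptic VI in energy spaces without a comparison principle.

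The contributions are as follows.

(i) *An inequality for complementary pairs.* Lemma 2.4 bounds the interaction of the gap and the multiplier at different parameter values. The difficulty is that $\zeta\mapsto\zeta^+$ is not uniformly continuous on bounded subsets of $H^{1/2}$. We overcome it by a recursion over scales built from convex envelopes (Lemma 2.3).

(ii) *Higher differentiability.* For uniformly convex energies with Hölder continuous second derivatives, Theorem 2.1 improves the Lipschitz dependence of the state on the parameter to $H^{1+\kappa}$. Section 5 shows that, in this class, the dependence of $\kappa$ on the ellipticity ratio has the optimal order.

(iii) *Stability of derivatives.* For almost monotone Lipschitz approximations, the error of the derivative is bounded by a power of the error of the state (Theorem 3.1).

(iv) *Breaking lines.* Let $j(\varepsilon,s)$ be the objective of the penalized crack problem along a shape flow, and let $j(0,s)$ be that of the VI. Under assumptions (G1)–(G4) below and for smooth concave penalties, Theorem 4.1 gives $\kappa,\vartheta>0$ such that, on compact parameter intervals,
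$$j(0,\cdot)\in H^{1+\kappa},\qquad \|\partial_sj(\varepsilon,\cdot)-\partial_sj(0,\cdot)\|_{L^2}\le C\varepsilon^{\vartheta}.$$
Both derivatives are expressed by linear adjoint problems, the second one outside a countable set of parameters.

We keep the smallness condition of [13], and add Hölder regularity of the data and a mild condition at the ends of the line. The rate is an average over $s$. It cannot in general be uniform, since $\partial_sj(0,\cdot)$ may jump.

The scalar prototype of (ii) is the boundedness of $y\mapsto|y|$ in $H^\sigma$ for $\sigma<3/2$, due to Bourdaud and Meyer [4] and Oswald [18]; see also [17, 19]. We borrow affine approximation numbers from Dorronsoro [8]. The small gain of regularity is in the spirit of Meyers [15].

## 2. Higher differentiability for inequality constraints

Let $(\Sigma,dS)$ be a $\sigma$-finite measure space, and let $\nu\ge0$ on $\Sigma\times\Sigma$ and $\nu_0\ge1$ on $\Sigma$ be measurable. We denote by $W$ the Hilbert space, assumed separable, of all functions with finite norm
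$$\|\zeta\|_W^2=\iint_{\Sigma\times\Sigma}|\zeta(x)-\zeta(y)|^2\nu(x,y)\,dS_x\,dS_y+\int_\Sigma\zeta^2\nu_0\,dS. \tag{2.1}$$
It is ordered pointwise, and $\|\zeta^\pm\|_W\le\|\zeta\|_W$.

Let $V$ be a separable Hilbert space, $I$ a bounded open interval, and $\gamma\in(0,1]$. We consider an *energy* $\mathcal E$ and an *objective* $\mathcal J$ on $I\times V$. Primes on them denote derivatives in $u\in V$, and dots denote derivatives of curves. We assume:

**(B1)** $B\in\mathscr L(V,W)$ has a right inverse $R\in\mathscr L(W,V)$, with $\|B\|\le\overline b$ and $\|R\|\le1/\underline b$.

**(E1)** $\mathcal E':I\times V\to V^\star$ is $C^1$, and $\mathcal E''$, $\partial_s\mathcal E'$ are bounded and $\gamma$-Hölder continuous on bounded sets.

**(E2)** $\underline a\|v\|^2\le\langle\mathcal E''(s,u)v,v\rangle\le\overline a\|v\|^2$ for all $s,u,v$, where $\underline a>0$.

**(J1)** $\mathcal J$ is $C^1$, and $\mathcal J'$, $\partial_s\mathcal J$ are bounded and $\gamma$-Hölder continuous on bounded sets.

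With $K=\{v\in V: Bv\ge0\}$, the *state* $u_s\in K$ solves
$$\langle\mathcal E'(s,u_s),v-u_s\rangle\ge0\quad\text{for all }v\in K. \tag{2.2}$$
We put
$$j(s)=\mathcal J(s,u_s),\qquad f_s=\mathcal E'(s,u_s),\qquad w_s=Bu_s,\qquad \lambda_s=R^\star f_s.$$
Throughout, $I'\Subset I$ is an interval. Constants $C$ depend only on $I'$, $I$, and the exponents and bounds in the assumptions.

**Lemma 2.1.** *Under (B1), (E1), (E2), problem (2.2) has a unique solution, which is Lipschitz continuous in $s$. Moreover,*
$$f_s=B^\star\lambda_s,\qquad w_s\ge0,\qquad\lambda_s\ge0,\qquad\langle\lambda_s,w_s\rangle=0, \tag{2.3}$$
$$-\langle f_r-f_s,u_r-u_s\rangle=\langle\lambda_s,w_r\rangle+\langle\lambda_r,w_s\rangle\ge0. \tag{2.4}$$

*Proof.* Uniform convexity gives existence, uniqueness and $\underline a\|u_s\|\le\|\mathcal E'(s,0)\|\le C$. Since $K$ is a cone, $f_s\ge0$ on $K$ and $\langle f_s,u_s\rangle=0$. In particular $f_s$ vanishes on $\ker B$, which contains $v-RBv$ for every $v$. This proves (2.3) and hence (2.4). By (E2) and (2.4),
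$$\underline a\|u_r-u_s\|\le\|\mathcal E'(r,u_s)-\mathcal E'(s,u_s)\|\le C|r-s|.\qquad\square$$

Let $Z_s$ be the closure in $V$ of the subspace $\{v:|Bv|\le Nw_s\text{ for some }N>0\}$. The *adjoint state* $v_s\in Z_s$ is the unique solution of
$$\langle\mathcal E''(s,u_s)v_s,v\rangle=\langle\mathcal J'(s,u_s),v\rangle\quad\text{for all }v\in Z_s. \tag{2.5}$$

**Lemma 2.2.** *Under (B1), (E1), (E2), (J1), the functions $u$ and $j$ have one-sided derivatives at every $s\in I$. Outside a countable set they are differentiable, and*
$$\dot j(s)=\partial_s\mathcal J(s,u_s)-\langle\partial_s\mathcal E'(s,u_s),v_s\rangle. \tag{2.6}$$

This is essentially the theory of [11, 16]. The details are in Appendix A.

We now prepare the estimate beyond first order. Let $X$ be a Hilbert space, $f\in H^1(\mathbb R;X)$ and $T=[t,t+\tau]$. Define
$$D_Tf=\frac{f(t+\tau)-f(t)}{\tau},\qquad N_T(f)=\frac1\tau\big\|r\mapsto f(t+\tau r)-f(t)-\tau rD_Tf\big\|_{H^{3/4}(-1,2;X)},$$
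where the Slobodeckij norm is used. The Sobolev embedding gives
$$\sup_{t-\tau\le r\le t+2\tau}\|f(r)-f(t)-(r-t)D_Tf\|\le C\tau N_T(f). \tag{2.7}$$
Put $\tau_n=16^{-n}$ for $n\ge0$. Given $\theta\in[0,1)$, let $\mathcal G_n$ consist of the intervals $[\theta+i\tau_n,\theta+(i+1)\tau_n]$, $i\in\mathbb Z$. A *weight* is a bounded positive sequence with $\sigma_n\le\sigma_{n+1}\le2\sigma_n$. We set
$$S_\theta(f)=\sigma_0\sum_{T\in\mathcal G_0}\|D_Tf\|^2+\sum_{n\ge0}\sigma_n\tau_n\sum_{T\in\mathcal G_n}N_T(f)^2 .$$

**Lemma 2.3.** *For each $\theta$ there are maps $h_T:H^1(\mathbb R)\to[0,\infty)$, $T\in\bigcup_n\mathcal G_n$, continuous under uniform convergence and with $h_T(0)=0$, having the following two properties. If $w\ge0$ and $T=[t,t+\tau]$, then*
$$w(t+\tau)-2w(t)\le\tau h_T(w)\le2w(t+\tau). \tag{2.8}$$
*For every weight and all $w,\tilde w\in H^1(\mathbb R)$,*
$$\sum_{n\ge0}\sigma_n\tau_n\sum_{T\in\mathcal G_n}|h_T(w)-h_T(\tilde w)|^2\le CS_\theta(w-\tilde w), \tag{2.9}$$
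*where $C$ is an absolute constant.*

The proof is in Appendix B. The point of (2.9) is that it is a Lipschitz estimate, and can therefore be inserted into the double integral in (2.1).

Let $e_k(f)$ be the integral of $\xi^2\|\hat f(\xi)\|^2$ over $16^k\le|\xi|<16^{k+1}$ if $k\ge1$, and over $|\xi|<16$ if $k=0$. We write $|f|_\sigma^2=\sum_k\sigma_ke_k(f)$.

**Lemma 2.4.** *Let $w\in H^1(\mathbb R;W)$ and $\lambda\in H^1(\mathbb R;W^\star)$ have compact support, with $w(t)\ge0$, $\lambda(t)\ge0$ and $\langle\lambda(t),w(t)\rangle=0$ for all $t$. Put*
$$\mathcal D_n=-\int_{\mathbb R}\langle D_{[t,t+\tau_n]}\lambda,D_{[t,t+\tau_n]}w\rangle\,dt\ge0.$$
*There is an absolute constant $C_0\ge1$ such that, for every weight,*
$$\sum_{n\ge0}\sigma_n\mathcal D_n\le C_0|\lambda|_\sigma|w|_\sigma. \tag{2.10}$$

The proof is in Appendix C. Ellipticity provides a bound in the opposite direction.

**Lemma 2.5.** *Let $U:T\to V$ and $\Phi:T\to V^\star$ be Lipschitz continuous on $T=[t,t+\tau]$, with $\dot\Phi=A\dot U+b$. Suppose that $A$ and $b$ are $\gamma$-Hölder continuous, and that $A$ is symmetric and satisfies the bounds in (E2). Then*
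$$\frac1{4\tau}\int_T\Big(\underline a\|\dot U-D_TU\|^2+\frac1{\overline a}\|\dot\Phi-D_T\Phi\|^2\Big)\le\frac1\tau\int_T\langle\dot\Phi,\dot U\rangle-\langle D_T\Phi,D_TU\rangle+C\tau^{2\gamma}, \tag{2.11}$$
*where $C$ depends only on $\underline a$, $\overline a$, the Hölder constants and $\|\dot U\|_\infty$.*

*Proof.* For $r,r'\in T$ put $v=\dot U(r)-\dot U(r')$ and $\varphi=\dot\Phi(r)-\dot\Phi(r')$. Then $\|\varphi-A(r)v\|\le C\tau^\gamma$. Symmetry gives $\langle Av,v\rangle\ge\frac12(\underline a\|v\|^2+\|Av\|^2/\overline a)$, so by Young's inequality
$$\langle\varphi,v\rangle\ge\tfrac14\big(\underline a\|v\|^2+\|\varphi\|^2/\overline a\big)-C\tau^{2\gamma}.$$
Averaging over $(r,r')\in T^2$ and dividing by two gives (2.11). $\square$

We can now state the main result of this section.

**Theorem 2.1.** *Let (B1), (E1), (E2), (J1) hold. There is an absolute constant $c_0>0$ such that, whenever*
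$$0<\kappa<\gamma,\qquad\kappa\le c_0\,(\underline b/\overline b)\sqrt{\underline a/\overline a}, \tag{2.12}$$
*we have $\|u\|_{H^{1+\kappa}(I';V)}+\|j\|_{H^{1+\kappa}(I')}\le C$. Moreover, for all $n\ge n_0(I',I)$,*
$$0\le-\int_{I'}\langle D_{[t,t+\tau_n]}f,D_{[t,t+\tau_n]}u\rangle\,dt\le C\tau_n^{2\kappa}. \tag{2.13}$$

*Proof.* Choose $\chi\in C_c^\infty(I)$ with $\chi\ge0$ and $\chi=1$ near $\overline{I'}$. Put $U=\chi u$ and $\Phi=\chi f$. The pair $(\chi w,\chi\lambda)$ satisfies the assumptions of Lemma 2.4; let $\mathcal D_n$ be the corresponding quantities. We have $\langle D_T\Phi,D_TU\rangle\le0$ for every $T$, and hence $\langle\dot\Phi,\dot U\rangle\le0$ almost everywhere.

Let $A(s)=\mathcal E''(s,u_s)$, extended by constants outside $I$. Then
$$\dot\Phi=A\dot U+b,\qquad b=\chi\,\partial_s\mathcal E'(s,u_s)+\dot\chi\,(f-Au),$$
and $A$, $b$ are $\gamma$-Hölder continuous. By Plancherel's theorem, for $T=[t,t+\tau_n]$,
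$$\int_{\mathbb R}\frac1{\tau_n}\int_T\|\dot U-D_TU\|^2\,dr\,dt=\int_{\mathbb R}\Big(1-\frac{\sin^2(\tau_n\xi/2)}{(\tau_n\xi/2)^2}\Big)\xi^2\|\hat U\|^2d\xi\ge\frac12\sum_{k>n}e_k(U).$$
The same holds for $\Phi$. Set $X_k=\underline a\,e_k(U)+e_k(\Phi)/\overline a$. We integrate (2.11) over the bounded set of $t$ for which $T$ meets $\operatorname{supp}\chi$, and obtain
$$\sum_{k>n}X_k\le8\mathcal D_n+C\tau_n^{2\gamma}. \tag{2.14}$$

Put
$$Q=4C_0(\overline b/\underline b)\sqrt{\overline a/\underline a}\ge4,\qquad m=\lceil4Q\rceil\le5Q,\qquad c_0=\frac1{160C_0}.$$
Then (2.12) gives $16^{2\kappa m}\le2$. For $M\in\mathbb N$ we use the weight $\sigma_n=16^{2\kappa\min(n,M)}$. Lemma 2.4 and (B1) yield
$$8\sum_n\sigma_n\mathcal D_n\le8C_0(\overline b/\underline b)|\Phi|_\sigma|U|_\sigma\le Q\sum_k\sigma_kX_k. \tag{2.15}$$
The last sum is finite because the weight is bounded.

Multiply (2.14) by $\sigma_n$ and sum over $n$. As $\kappa<\gamma$, this gives
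$$\sum_kX_k\sum_{n<k}\sigma_n\le Q\sum_k\sigma_kX_k+C,$$
with $C$ independent of $M$. For $k\ge m$ we have $\sum_{n<k}\sigma_n\ge m\sigma_k/2\ge2Q\sigma_k$. For $k<m$ we have $\sigma_k\le2$, and $\sum_kX_k\le C$ by Lemma 2.1. Thus the terms with $k\ge m$ are absorbed on the left, and $\sum_k\sigma_kX_k\le C$.

Letting $M\to\infty$ bounds $U$ in $H^{1+\kappa}(\mathbb R;V)$. By (2.15) it also gives $\mathcal D_n\le C\tau_n^{2\kappa}$. This implies (2.13), since the integrand of $\mathcal D_n$ is nonnegative. Finally, $\dot j=\partial_s\mathcal J+\langle\mathcal J',\dot u\rangle$ has $\gamma$-Hölder coefficients, so $\dot j\in H^\kappa(I')$. $\square$

**Corollary 2.1.** *In Theorem 2.1 let $0<\kappa'<\kappa$. For all $s$ outside a set of Hausdorff dimension at most $d=1-2(\kappa-\kappa')$,*
$$u_{s+\tau}=u_s+\tau\dot u_s+O(|\tau|^{1+\kappa'}),\qquad j(s+\tau)=j(s)+\tau\dot j(s)+O(|\tau|^{1+\kappa'}).$$

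*Proof.* The function $G(t)=\int_{I'}\|\dot u_t-\dot u_r\|^2|t-r|^{-1-2\kappa}dr$ is integrable on $I'$. Hence $\int_{s-\tau}^{s+\tau}G=o(\tau^d)$ for $\mathcal H^d$-almost every $s$, by [9, §2.4.3]. At such a point, the mean square oscillation of $\dot u$ on $(s-\tau,s+\tau)$ is $O(\tau^{2\kappa-1+d})=O(\tau^{2\kappa'})$. Summing over dyadic $\tau$ shows that the means converge with rate $\tau^{\kappa'}$. Integration gives the expansion of $u$, and (J1) gives that of $j$. $\square$

**Remark 2.1.** The results of this section also hold for $W=H^1_0(O)$, with $O\subset\mathbb R^n$ open. Its squared norm is the increasing limit, as $t\downarrow0$, of
$$\|\zeta\|_{L^2}^2+t^{-1}(\zeta-e^{t\Delta}\zeta,\zeta)_{L^2},$$
and these forms are of type (2.1). Estimate (C.2), which is the only use of (2.1) in Theorem 2.1, passes to the limit by monotone convergence. Elliptic systems with a sign constraint on one component are therefore included.

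## 3. Convergence of derivatives for penalty constraints

We begin with a stability estimate that does not refer to a particular approximation.

**Theorem 3.1.** *Let the assumptions of Theorem 2.1 and (2.12) hold. Let $\tilde u:I\to V$ be Lipschitz continuous with constant $L$, and put $\tilde f_s=\mathcal E'(s,\tilde u_s)$ and $\tilde\jmath(s)=\mathcal J(s,\tilde u_s)$. Suppose that, with $\eta_1>0$ and $\eta_2\ge0$,*
$$\sup_I\|\tilde u-u\|\le\eta_1\le L,\qquad\langle\dot{\tilde f},\dot{\tilde u}\rangle\le\eta_2\quad\text{a.e. in }I.$$
*Then, with $C$ depending also on $L$,*
$$\|\dot{\tilde u}-\dot u\|^2_{L^2(I';V)}+\|\dot{\tilde\jmath}-\dot j\|^2_{L^2(I')}\le C\big(\eta_1^{2\kappa/(1+2\kappa)}+\eta_2\big). \tag{3.1}$$

*Proof.* Let $T=[t,t+\tau]\subset I$ with $\tau=\tau_n$. By (E1),
$$\|D_T(\tilde u-u)\|+\|D_T(\tilde f-f)\|\le C\min(1,\eta_1/\tau).$$
Consequently $-\langle D_T\tilde f,D_T\tilde u\rangle\le-\langle D_Tf,D_Tu\rangle+C\eta_1/\tau$. We apply Lemma 2.5 to $(\tilde u,\tilde f)$ and to $(u,f)$, recalling that $\langle\dot f,\dot u\rangle\le0$ by (2.4). The triangle inequality gives
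$$\frac1\tau\int_T\|\dot{\tilde u}-\dot u\|^2\le C\Big(-\langle D_Tf,D_Tu\rangle+\frac{\eta_1}\tau+\eta_2+\tau^{2\gamma}\Big).$$
Integrate in $t$ over an interval $I''$ with $I'\Subset I''\Subset I$, and use (2.13) on $I''$. For large $n$ this yields
$$\|\dot{\tilde u}-\dot u\|^2_{L^2(I';V)}\le C(\tau_n^{2\kappa}+\eta_1/\tau_n+\eta_2).$$
For small $\eta_1$ we choose $\tau_n$ comparable to $\eta_1^{1/(1+2\kappa)}$. Otherwise the claim follows from the Lipschitz bounds. The estimate for the objective follows from $|\dot{\tilde\jmath}-\dot j|\le C(\|\dot{\tilde u}-\dot u\|+\eta_1^\gamma)$. $\square$

If $K$ is replaced by a fixed closed convex cone, as in a finite element method, then $\eta_2=0$. For a penalty that depends on $s$, both $\eta_1$ and $\eta_2$ have to be estimated. We assume:

**(B2)** $\beta_\varepsilon(\zeta)=\beta(\zeta/\varepsilon)$, where $\beta\in C^1(\mathbb R)$ is concave, nondecreasing, Lipschitz continuous, zero on $[1,\infty)$ and not identically zero.

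**(B3)** $\Sigma$ has finite measure and $W\hookrightarrow L^q(\Sigma)$ for some $q>2$. The density $\omega\in C^1(I;L^\infty(\Sigma))$ is positive, with $\omega$, $1/\omega$ and $\dot\omega$ bounded.

**(B4)** There is $\delta\in(0,1]$ such that, for all $s\in I$, $\varepsilon\in(0,1)$ and $\zeta\in W$,
$$\langle\lambda_s,\zeta\rangle\le C\varepsilon^\delta\big(\|\zeta\|_W+\varepsilon^{-1/2}\|\zeta\|_{L^2(\Sigma)}\big).$$

The penalty (3.6) of [13] satisfies (B2). Indeed, its second derivative on $(-1,1)$ is $-8(\zeta+1)(\zeta-1)^{-4}e^{2(\zeta+1)/(\zeta-1)}\le0$. Condition (B4) is proved for the crack problem in Lemma 4.2.

The *penalized state* $u^\varepsilon_s\in V$ solves
$$\langle\mathcal E'(s,u_s^\varepsilon),v\rangle+\int_\Sigma\beta_\varepsilon(Bu_s^\varepsilon)\,Bv\,\omega_s\,dS=0\quad\text{for all }v\in V. \tag{3.2}$$
We set $j(\varepsilon,s)=\mathcal J(s,u^\varepsilon_s)$, $j(0,s)=j(s)$ and $f^\varepsilon_s=\mathcal E'(s,u_s^\varepsilon)$.

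**Lemma 3.1.** *Under (B1)–(B4), (E1), (E2), equation (3.2) has a unique solution, and $u^\varepsilon\in C^1(I;V)$. Uniformly in $s\in I$ and $\varepsilon\in(0,1)$,*
$$\|u^\varepsilon_s-u_s\|^2\le C\varepsilon^\delta,\qquad\langle\dot f^\varepsilon_s,\dot u^\varepsilon_s\rangle\le C\varepsilon^\delta,\qquad\|\dot u_s^\varepsilon\|\le C.$$

The proof is in Appendix D. The *penalized adjoint* $v_s^\varepsilon\in V$ solves
$$\langle\mathcal E''(s,u^\varepsilon_s)v^\varepsilon_s,v\rangle+\int_\Sigma\beta'_\varepsilon(Bu^\varepsilon_s)\,Bv_s^\varepsilon\,Bv\,\omega_s\,dS=\langle\mathcal J'(s,u_s^\varepsilon),v\rangle\quad\text{for all }v\in V. \tag{3.3}$$

**Theorem 3.2.** *Let (B1)–(B4), (E1), (E2), (J1) and (2.12) hold. For $\varepsilon\in(0,1)$, the function $j(\varepsilon,\cdot)$ is $C^1$, with*
$$\partial_sj(\varepsilon,s)=\partial_s\mathcal J(s,u^\varepsilon_s)-\langle\partial_s\mathcal E'(s,u^\varepsilon_s),v^\varepsilon_s\rangle-\int_\Sigma\beta_\varepsilon(Bu^\varepsilon_s)\,Bv^\varepsilon_s\,\dot\omega_s\,dS. \tag{3.4}$$
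*With $\vartheta=\delta\kappa/(2+4\kappa)$,*
$$\|\dot u^\varepsilon-\dot u\|_{L^2(I';V)}+\|\partial_sj(\varepsilon,\cdot)-\partial_sj(0,\cdot)\|_{L^2(I')}\le C\varepsilon^\vartheta. \tag{3.5}$$

*Proof.* Differentiate (3.2) in $s$ and test with $v^\varepsilon_s$. Comparing the result with (3.3), tested with $\dot u^\varepsilon_s$, gives (3.4). By Lemma 3.1, Theorem 3.1 applies with $\eta_1=C\varepsilon^{\delta/2}$ and $\eta_2=C\varepsilon^\delta$. This gives (3.5). $\square$

## 4. Shape derivatives for breaking lines

We turn to the model of [13, Section 4] and verify the abstract assumptions. The data satisfy the following conditions.

**(G1)** A bounded Lipschitz domain $\Omega\subset\mathbb R^2$ is cut into two Lipschitz domains $\Omega^\pm$ by an arc $\Sigma$ with ends on $\partial\Omega$. The Dirichlet boundary $\Gamma^{\rm D}$ is a finite union of open arcs and meets both $\partial\Omega^\pm$. Each end of $\Sigma$ lies in $\Gamma^{\rm D}$ or in $\Gamma^{\rm N}=\partial\Omega\setminus\overline{\Gamma^{\rm D}}$. The observation boundary $\Gamma^{\rm O}\subset\Gamma^{\rm N}$ is measurable.

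**(G2)** The maps $\phi_s:\mathbb R^2\to\mathbb R^2$ are uniformly bi-Lipschitz and preserve orientation, and $s\mapsto\phi_s-\mathrm{id}$ belongs to $C^{1,\gamma}(\overline I;W^{1,\infty}(\mathbb R^2)^2)$.

A subscript $s$ on a set denotes its image under $\phi_s$. The *velocity* is $\Lambda=\dot\phi_s\circ\phi_s^{-1}$. We put
$$V_s=\{v\in H^1(\Omega_s^+)\times H^1(\Omega_s^-):v=0\text{ on }\Gamma^{\rm D}_s\},\qquad[\![v]\!]=v^+|_{\Sigma_s}-v^-|_{\Sigma_s},$$
and let $V$ be the corresponding space on $\Omega^\pm$.

**(G3)** The traction $g$ and the observation $z$ belong to $C^{1,\gamma}(\mathbb R^2)$. The cohesion density $\alpha\in C^2(\mathbb R)$ has bounded $\alpha'$ and bounded, $\gamma$-Hölder continuous $\alpha''$. Further, $\mu_{\rm L}>0$ and $\rho\ge0$.

**(G4)** There is $a_0>0$ such that, for all $s\in I$ and $v\in V_s$,
$$\mu_{\rm L}\int_{\Omega_s^\pm}|\nabla v|^2dx-\|\alpha''\|_\infty\int_{\Sigma_s}[\![v]\!]^2dS\ge a_0\|v\|^2_{H^1(\Omega^\pm_s)}.$$

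Condition (G4) follows from the smallness condition (4.36) of [13]. The cohesion law (4.8) of that paper satisfies (G3) with $\gamma=1$.

The state minimizes
$$\frac{\mu_{\rm L}}2\int_{\Omega^\pm_s}|\nabla u|^2dx-\int_{\Gamma^{\rm N}_s}gu\,dS+\int_{\Sigma_s}\alpha([\![u]\!])\,dS \tag{4.1}$$
over $u\in V_s$ with $[\![u]\!]\ge0$. For $\varepsilon>0$, the constraint is dropped and $\int_{\Sigma_s}\beta_\varepsilon([\![u]\!])[\![v]\!]\,dS$ is added to the Euler equation. In both cases the objective is
$$j(\varepsilon,s)=\frac12\int_{\Gamma^{\rm O}_s}(u-z)^2dS+\rho|\Sigma_s|.$$

Let $\omega_s$ be the length of the tangential derivative of $\phi_s$ on $\partial\Omega^\pm$, and let $M_s=\det(\nabla\phi_s)\nabla\phi_s^{-1}\nabla\phi_s^{-\top}$, where the inverses are matrix inverses. Transport to the reference geometry gives
$$\begin{aligned}\mathcal E(s,u)&=\frac{\mu_{\rm L}}2\int_{\Omega^\pm}\nabla u^\top M_s\nabla u\,dx-\int_{\Gamma^{\rm N}}(g\circ\phi_s)u\,\omega_s\,dS+\int_\Sigma\alpha([\![u]\!])\,\omega_s\,dS,\\ \mathcal J(s,u)&=\frac12\int_{\Gamma^{\rm O}}(u-z\circ\phi_s)^2\omega_s\,dS+\rho\int_\Sigma\omega_s\,dS.\end{aligned} \tag{4.2}$$
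The transported states $u_s,u^\varepsilon_s\in V$ solve (2.2) and (3.2) with $Bv=[\![v]\!]$. In (2.1) we take
$$\nu(x,y)=|x-y|^{-2},\qquad\nu_0(x)=1+\sum_P|x-P|^{-1},$$
where $P$ runs over the ends of $\Sigma$ that lie in $\Gamma^{\rm D}$.

**Lemma 4.1.** *Under (G1)–(G4), assumptions (B1), (B3), (E1), (E2), (J1) hold.*

*Proof.* The trace maps $H^1(\Omega^\pm)$ onto $H^{1/2}(\partial\Omega^\pm)$ and has a bounded right inverse [10, Theorem 1.5.1.3]. If a trace vanishes on an arc adjacent to an end $P$ of $\Sigma$, its Slobodeckij norm controls $\int_\Sigma\zeta^2|x-P|^{-1}dS$. Thus $B\in\mathscr L(V,W)$.

Conversely, extend $\zeta\in W$ to $\partial\Omega^+$ by zero across an end in $\Gamma^{\rm D}$, and by reflection and cutoff across an end in $\Gamma^{\rm N}$. Lift the result to $\Omega^+$ and take zero on $\Omega^-$. This defines $R$ and proves (B1).

The coefficients $M_s$, $\omega_s$, $g\circ\phi_s$ and $z\circ\phi_s$ are $C^{1,\gamma}$ functions of $s$ with values in $L^\infty$. Traces belong to every $L^q$, $q<\infty$, and
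$$\int_\Sigma|\alpha''(\zeta)-\alpha''(\tilde\zeta)|\,|\zeta_1\zeta_2|\,dS\le C\|\zeta-\tilde\zeta\|_{L^3}^\gamma\|\zeta_1\|_{L^3}\|\zeta_2\|_{L^3}.$$
These facts give (B3), (E1) and (J1). Finally, (E2) follows from (G2) and (G4). $\square$

**Lemma 4.2.** *Under (G1)–(G4) there is $p>2$ such that $\|\nabla u_s\|_{L^p(\Omega^\pm)}\le C$ for all $s\in I$. Condition (B4) holds with $\delta=1/2-1/p$.*

The proof is in Appendix E.

To write the derivative on the current geometry, put $\beta_0=0$. Let $u$ be the state on $\Omega_s^\pm$ for the given $\varepsilon\ge0$. For $\varepsilon>0$ set $Z=V_s$. For $\varepsilon=0$ let $Z$ be the closure of
$$\{\psi\in V_s:|[\![\psi]\!]|\le N[\![u]\!]\text{ for some }N>0\}.$$
The adjoint $v\in Z$ solves
$$\mu_{\rm L}\int_{\Omega_s^\pm}\nabla v^\top\nabla\psi\,dx+\int_{\Sigma_s}(\alpha''+\beta_\varepsilon')([\![u]\!])[\![v]\!][\![\psi]\!]\,dS=\int_{\Gamma_s^{\rm O}}(u-z)\psi\,dS\quad\text{for all }\psi\in Z. \tag{4.3}$$
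With the tangential divergence $\operatorname{div}_\Gamma$, define
$$\begin{aligned}\mathcal S(\varepsilon,s)={}&\int_{\Gamma^{\rm O}_s}\Big(\tfrac12(u-z)^2\operatorname{div}_\Gamma\Lambda-(u-z)\Lambda^\top\nabla z\Big)dS+\int_{\Gamma^{\rm N}_s}\big(g\operatorname{div}_\Gamma\Lambda+\Lambda^\top\nabla g\big)v\,dS\\&-\mu_{\rm L}\int_{\Omega_s^\pm}\nabla u^\top\big(\operatorname{div}\Lambda-\nabla\Lambda-\nabla\Lambda^\top\big)\nabla v\,dx\\&+\int_{\Sigma_s}\big(\rho-(\alpha'+\beta_\varepsilon)([\![u]\!])[\![v]\!]\big)\operatorname{div}_\Gamma\Lambda\,dS.\end{aligned} \tag{4.4}$$

**Theorem 4.1.** *Let (G1)–(G4) and (B2) hold. There exist $\kappa,\vartheta>0$ such that, for every $I'\Subset I$, the following is true.*

*(a) For $\varepsilon\in(0,1)$, we have $\partial_sj(\varepsilon,s)=\mathcal S(\varepsilon,s)$ at every $s\in I$.*

*(b) The unpenalized objective has one-sided derivatives at every $s\in I$. Outside a countable set, $\partial_sj(0,s)=\mathcal S(0,s)$.*

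*(c) The transported state belongs to $H^{1+\kappa}(I';V)$, and $j(0,\cdot)\in H^{1+\kappa}(I')$. The expansions of Corollary 2.1 hold.*

*(d) The material derivatives and the shape derivatives converge:*
$$\|\dot u^\varepsilon-\dot u\|_{L^2(I';V)}+\|\mathcal S(\varepsilon,\cdot)-\mathcal S(0,\cdot)\|_{L^2(I')}\le C\varepsilon^\vartheta\quad\text{for all }\varepsilon\in(0,1).$$

*Proof.* By Lemmas 4.1 and 4.2, all results of Sections 2 and 3 apply. We have $\dot\omega_s=\omega_s(\operatorname{div}_\Gamma\Lambda)\circ\phi_s$. After transport to $\Omega_s^\pm$, the matrix $\dot M_s$ becomes $\operatorname{div}\Lambda-\nabla\Lambda-\nabla\Lambda^\top$. Hence (2.5) and (3.3) turn into (4.3), while (2.6) and (3.4) turn into (4.4). Now (a) and (d) follow from Theorem 3.2, (b) from Lemma 2.2, and (c) from Theorem 2.1 and Corollary 2.1. $\square$

**Remark 4.1.** Expression (4.4) has the same form as (4.37) in [13], but the adjoint differs. That paper differentiates the objective of a linearized state equation. Its adjoint therefore contains the average $\int_0^1(\alpha''+\beta'_\varepsilon)(r[\![u]\!])\,dr$ in place of $(\alpha''+\beta'_\varepsilon)([\![u]\!])$. Theorem 4.1 concerns the objective of the nonlinear problem itself.

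## 5. An example

We show that $\sqrt{\underline a/\overline a}$ in (2.12) cannot be replaced by a quantity of larger order. The example uses iterated tent maps, a standard source of many kinks; see [22].

Let $V=W=\ell^2$, with orthonormal basis $e_k^\pm$, $k\ge0$. Take $B=\mathrm{id}$ and $I=(-1,1)$. Put $p_k=e_k^++e_k^-$ and $q_k=e_k^+-e_k^-$. For $\varrho\in(0,1)$, define a symmetric operator $G$ of norm $\varrho$ by
$$Gp_k=\varrho q_{k+1},\qquad Gq_{k+1}=\varrho p_k,\qquad Gq_0=0.$$
With $r_k=(\varrho/2)^k$, let
$$\eta_0(s)=s,\qquad\eta_{k+1}=\varrho|\eta_k|-r_{k+1}.$$
By induction, $\eta_k$ maps each of $2^k$ equal subintervals of $I$ affinely onto $(-r_k,r_k)$, with alternating slopes $\pm\varrho^k$.

The vector $y=\sum_k\eta_kq_k$ has componentwise modulus $|y|=\sum_k|\eta_k|p_k$. Therefore
$$y=G|y|+\ell_s,\qquad\ell_s=sq_0-\sum_{k\ge1}r_kq_k.$$
Its positive and negative parts $u=y^+$ and $\lambda=y^-$ are complementary, and
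$$\lambda=Au-(\mathrm{id}+G)^{-1}\ell_s,\qquad A=(\mathrm{id}+G)^{-1}(\mathrm{id}-G).$$
Thus $u$ solves (2.2) for a quadratic energy with a load affine in $s$. Here $\gamma=1$ and $\sqrt{\underline a/\overline a}=(1-\varrho)/(1+\varrho)$.

On any $I'$, the squared $H^\kappa$ seminorm of $\dot\eta_k$ is at least $c\,(2^\kappa\varrho)^{2k}$ for large $k$. Since $\eta_k=(u,q_k)$, we conclude that $u\notin H^{1+\kappa}(I';V)$ whenever $\kappa\ge\log_2(1/\varrho)$. As $\varrho\to1$, this threshold is asymptotic to $(2/\ln2)\sqrt{\underline a/\overline a}$.

The example concerns the abstract class. We do not determine the best exponents $\kappa$ and $\vartheta$ for the crack problem.

## Appendix A. Proof of Lemma 2.2

We use three known facts [11, 16, 23]:

- The positive cone of a Hilbert space that is a vector lattice with $\|\zeta^+\|\le C\|\zeta\|$ is polyhedric.
- Preimages of polyhedric sets under bounded linear surjections are polyhedric.
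- The metric projection onto a closed convex polyhedric set in a Hilbert space is directionally differentiable.

Fix $s$ and put $A=\mathcal E''(s,u_s)$. Let $\Pi$ be the projection onto $K$ for the inner product $\langle A\cdot,\cdot\rangle$. By the facts above, $\Pi$ is directionally differentiable. From (E1) and Lemma 2.1,
$$u_{s+\tau}=\Pi\big(u_s-A^{-1}(f_s+\tau\,\partial_s\mathcal E'(s,u_s)+o(\tau))\big).$$
Since $\Pi$ is Lipschitz continuous, both one-sided derivatives of $u$ exist. The one-sided derivatives of a real function can differ only on a countable set. Testing with a countable dense subset of $V$ gives the same conclusion for $u$.

Let $u$ be differentiable at $s$. If $|Bv|\le Nw_s$, then the functions $r\mapsto\langle f_r,Nu_s\pm v\rangle$ are nonnegative and vanish at $r=s$. Their derivatives vanish there, so $\langle\dot f_s,v\rangle=0$. Hence $\dot f_s$ vanishes on $Z_s$.

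For $\tau>0$, let $\zeta_\tau$ be the pointwise median of $(w_s-w_{s-\tau})/\tau$, $0$ and $(w_{s+\tau}-w_s)/\tau$. Then $|\zeta_\tau|\le w_s/\tau$, and $\zeta_\tau$ is bounded in $W$ because the median is a Lipschitz function. It lies between the two difference quotients, so it converges to $\dot w_s$ in $L^2$ and weakly in $W$. Thus
$$Z_s\ni\dot u_s+R(\zeta_\tau-\dot w_s)\rightharpoonup\dot u_s,$$
and $\dot u_s\in Z_s$. Using (2.5) and $\dot f_s=A\dot u_s+\partial_s\mathcal E'$, we obtain
$$\langle\mathcal J',\dot u_s\rangle=\langle A\dot u_s,v_s\rangle=-\langle\partial_s\mathcal E',v_s\rangle.$$
This proves (2.6). $\square$

## Appendix B. Proof of Lemma 2.3

We define numbers $p_T(w)$ recursively, starting with $p_T=0$ for $T\in\mathcal G_0$.

Let $T=[t,t+\tau]\in\mathcal G_n$. Denote its subintervals in $\mathcal G_{n+1}$ by $T_1,\dots,T_{16}$, from left to right. Let $T_0,T_{17}\in\mathcal G_{n+1}$ be the two adjacent intervals. Let $\check w$ be the greatest convex minorant of $w$ on $[t-\tau,t+2\tau]$. The slopes $m_i=D_{T_i}\check w$ are nondecreasing in $i$. With $P_i$ the projection of $\mathbb R$ onto $[m_{i-1},m_{i+1}]$, set
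$$p_{T_i}(w)=P_i\big(p_T(w)\big)\quad(1\le i\le16),\qquad h_T(w)=\big(D_Tw-p_T(w)\big)^+.$$
These maps are continuous under uniform convergence and vanish at $w=0$.

*Proof of (2.8).* For $w\ge0$ we claim that
$$|p_T(w)|\le w(r)/|T|\quad\text{for all }r\in T. \tag{B.1}$$
This is clear on $\mathcal G_0$. Suppose it holds for $T$. Let $r\in T_i$, and let $r'$ be the right end of $T_{i+1}$. Since $0\le\check w\le w$ and $r'-r\ge|T_i|$, convexity gives
$$m_{i+1}\ge\frac{\check w(r')-\check w(r)}{r'-r}\ge-\frac{w(r)}{|T_i|}.$$
In the same way, $m_{i-1}\le w(r)/|T_i|$. Now
$$\min(p_T,m_{i+1})\le p_{T_i}\le\max(p_T,m_{i-1})$$
proves (B.1) for $T_i$. Using (B.1) at $r=t$ and at $r=t+\tau$ gives the two inequalities in (2.8).

*Proof of (2.9).* Put $f=w-\tilde w$ and
$$y_T=p_T(w)-p_T(\tilde w)-D_Tf.$$
Then $|h_T(w)-h_T(\tilde w)|\le|y_T|$.

Taking the convex minorant preserves order and commutes with the addition of affine functions. By (2.7), the minorants of $w$ and $\tilde w$ therefore differ by an affine function of slope $D_Tf$, up to a uniform error $C\tau N_T(f)$. Hence, with $\tilde m_i$ the slopes for $\tilde w$,
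$$|m_i-\tilde m_i-D_Tf|+|D_{T_i}f-D_Tf|\le CN_T(f),\qquad0\le i\le17.$$
The number $p_{T_i}(\tilde w)+D_Tf$ is the projection of $p_T(w)-y_T$ onto $[\tilde m_{i-1}+D_Tf,\ \tilde m_{i+1}+D_Tf]$. A projection onto an interval is 1-Lipschitz in the end points for the maximum norm. It follows that
$$|y_{T_i}|\le d_i+CN_T(f),\qquad d_i=\big|P_i(p_T(w))-P_i(p_T(w)-y_T)\big|.$$

Here $d_i$ is the length of the intersection of $[m_{i-1},m_{i+1}]$ with a fixed interval of length $|y_T|$. Almost every point of $\mathbb R$ lies in at most two of the intervals $[m_{i-1},m_{i+1}]$. Thus $d_i\le|y_T|$ and $\sum_id_i\le2|y_T|$, which gives
$$\sum_{i=1}^{16}y_{T_i}^2\le4y_T^2+CN_T(f)^2.$$
For $Y_n=\tau_n\sum_{T\in\mathcal G_n}y_T^2$, the relations $\tau_{n+1}=\tau_n/16$ and $\sigma_{n+1}\le2\sigma_n$ imply
$$\sigma_{n+1}Y_{n+1}\le\tfrac12\sigma_nY_n+C\sigma_n\tau_n\sum_{T\in\mathcal G_n}N_T(f)^2.$$
Since $Y_0=\sum_{T\in\mathcal G_0}|D_Tf|^2$, summation over $n$ proves (2.9). $\square$

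## Appendix C. Proof of Lemma 2.4

All constants in this appendix are absolute. We shall use
$$\int_0^1\tau_n\sum_{[t,t+\tau_n]\in\mathcal G_n}\Psi(t)\,d\theta=\int_{\mathbb R}\Psi(t)\,dt\quad\text{for }\Psi\ge0.$$

We first show that, for Hilbert-valued $f\in H^1(\mathbb R;X)$,
$$\int_0^1S_\theta(f)\,d\theta\le C|f|_\sigma^2. \tag{C.1}$$
The function $r\mapsto e^{i\eta r}-1-r(e^{i\eta}-1)$ has $H^{3/4}(-1,2)$ norm at most $C\min(\eta^2,|\eta|^{3/4})$. By Plancherel's theorem in $t$,
$$\int_{\mathbb R}N_{[t,t+\tau_n]}(f)^2dt\le C\int_{\mathbb R}\min\big(|\tau_n\xi|^2,|\tau_n\xi|^{-1/2}\big)\,\xi^2\|\hat f\|^2d\xi\le C\sum_k4^{-|n-k|}e_k(f).$$
Multiply by $\sigma_n\le2^{|n-k|}\sigma_k$ and sum over $n$. The remaining term of $S_\theta$ contributes at most $\sigma_0\|\dot f\|_{L^2}^2\le|f|^2_\sigma$. This proves (C.1).

Since $H^1(\mathbb R;L^2(\Sigma))=L^2(\Sigma;H^1(\mathbb R))$, we may regard $w(\cdot,x)$ as a nonnegative element of $H^1(\mathbb R)$ for almost every $x$. Define $H_T(x)=h_T(w(\cdot,x))$. Apply (2.9) to the pairs $(w(\cdot,x),w(\cdot,y))$ and $(w(\cdot,x),0)$, and integrate against $\nu$ and $\nu_0$ respectively. The form $S_\theta$ consists of sums and integrals of squares of linear combinations of point values. Tonelli's theorem and (2.1) therefore give
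$$\sum_n\sigma_n\tau_n\sum_{T\in\mathcal G_n}\|H_T\|_W^2\le CS_\theta(w). \tag{C.2}$$

Let $T=[t,t+\tau]\in\mathcal G_n$. The upper bound in (2.8) and complementarity imply $\langle\lambda(t+\tau),H_T\rangle=0$. Also $\langle\lambda(t+2\tau),H_T\rangle\ge0$. By the lower bound in (2.8) and by (2.7),
$$\begin{aligned}\langle\lambda(t),w(t+\tau)\rangle&=\langle\lambda(t),w(t+\tau)-2w(t)\rangle\le\tau\langle\lambda(t),H_T\rangle\\&\le\tau\langle\lambda(t)-2\lambda(t+\tau)+\lambda(t+2\tau),H_T\rangle\\&\le C\tau^2N_T(\lambda)\|H_T\|_W.\end{aligned}$$
Multiply by $\sigma_n/\tau_n$ and sum over $T$ and $n$. By the Cauchy–Schwarz inequality and (C.2), the result is at most $CS_\theta(\lambda)^{1/2}S_\theta(w)^{1/2}$. Integration in $\theta$ and (C.1) yield
$$\sum_n\frac{\sigma_n}{\tau_n^2}\int_{\mathbb R}\langle\lambda(t),w(t+\tau_n)\rangle\,dt\le C|\lambda|_\sigma|w|_\sigma.$$
The reflection $t\mapsto-t$ gives the same bound for $\langle\lambda(t+\tau_n),w(t)\rangle$. By complementarity, as in (2.4), the two left-hand sides add up to $\sum_n\sigma_n\mathcal D_n$. $\square$

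## Appendix D. Proof of Lemma 3.1

The operator in (3.2) is continuous and strongly monotone, so there is a unique solution. Superposition with $\beta_\varepsilon$ is $C^1$ from $L^q$ to $L^2$. The implicit function theorem then gives $u^\varepsilon\in C^1(I;V)$.

We omit $s$ and write $w^\varepsilon=Bu^\varepsilon$. The functions $\beta_\varepsilon\le0$ and $\beta_\varepsilon'\ge0$ are evaluated at $w^\varepsilon$. Put
$$P=\int_\Sigma|\beta_\varepsilon|(\varepsilon-w^\varepsilon)\,\omega\,dS\ge0.$$
Splitting $\Sigma$ according to whether $w^\varepsilon\le-3\varepsilon$ gives $\varepsilon\int_\Sigma|\beta_\varepsilon|\omega\,dS\le P/4+C\varepsilon$. By (B2), $|\beta(\zeta)|(1-\zeta)\ge c(\zeta^-)^2-C$, and hence
$$\varepsilon^{-1}\|(w^\varepsilon)^-\|_{L^2}^2\le C(P+\varepsilon).$$
From (E2), (2.3), (3.2) and (B4) we now obtain
$$\begin{aligned}\underline a\|u^\varepsilon-u\|^2&\le\int_\Sigma|\beta_\varepsilon|(w^\varepsilon-w)\,\omega\,dS-\langle\lambda,w^\varepsilon\rangle\\&\le-\tfrac34P+C\varepsilon+\langle\lambda,(w^\varepsilon)^-\rangle\\&\le-\tfrac34P+C\varepsilon^\delta\big(1+\|u^\varepsilon-u\|+P^{1/2}\big).\end{aligned}$$
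Young's inequality gives $\|u^\varepsilon-u\|^2+P\le C\varepsilon^\delta$.

Concavity and $\beta_\varepsilon(\varepsilon)=0$ imply $|\beta_\varepsilon|\le\beta_\varepsilon'(\varepsilon-w^\varepsilon)$. Thus $\beta_\varepsilon^2\le\beta'_\varepsilon|\beta_\varepsilon|(\varepsilon-w^\varepsilon)$. Differentiating (3.2), and using this bound with Young's inequality, we find
$$\langle\dot f^\varepsilon,\dot u^\varepsilon\rangle=-\int_\Sigma\beta_\varepsilon'(\dot w^\varepsilon)^2\omega\,dS-\int_\Sigma\beta_\varepsilon\dot w^\varepsilon\,\dot\omega\,dS\le CP\le C\varepsilon^\delta.$$
Finally, $\dot f^\varepsilon=\mathcal E''\dot u^\varepsilon+\partial_s\mathcal E'$ gives $\underline a\|\dot u^\varepsilon\|^2\le C+C\|\dot u^\varepsilon\|$. $\square$

## Appendix E. Proof of Lemma 4.2

Constants may depend on the reference geometry, but not on $s$. We write $u=u_s$, and $B_r$ denotes concentric discs of small radius $r$.

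Let $\Upsilon\subset\partial\Omega^\pm$ be an arc of length $r$ within distance $Cr$ of $B_r$. Let $\psi_\Upsilon$ be the mean over $\Upsilon$ of $\psi\in H^1(\Omega^\pm)$. After flattening the boundary and rescaling, the Poincaré, Sobolev and trace inequalities in $W^{1,1}$ give
$$\|\psi-\psi_\Upsilon\|_{L^2(\Omega^\pm\cap B_{2r})}+\|\psi-\psi_\Upsilon\|_{L^1(\partial\Omega^\pm\cap B_{2r})}\le C\|\nabla\psi\|_{L^1(\Omega^\pm\cap B_{Cr})}. \tag{E.1}$$
For $B_{2r}\subset\Omega^\pm$, the same holds with the mean over the disc.

We choose constants $c^\pm$ as follows.

- If $B_{2r}$ meets $\Gamma^{\rm D}$, take $c^\pm=0$. By the condition on the ends of $\Sigma$ in (G1), each subdomain meeting $B_{2r}$ has a Dirichlet arc $\Upsilon$ as above.
- If $B_{2r}$ meets $\Sigma$ but not $\Gamma^{\rm D}$, take the means of $u^\pm$ over one common arc $\Upsilon\subset\Sigma$. Then $c^+\ge c^-$.
- Otherwise take any of the means allowed in (E.1).

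Let $0\le\chi\le1$ be a cutoff with $\chi=1$ on $B_r$, support in $B_{2r}$, and $|\nabla\chi|\le C/r$. In each case $u-\chi^2(u-c^\pm)\in K$. Testing (2.2) with this function, and using that $g$ and $\alpha'$ are bounded, gives
$$\int_{\Omega^\pm\cap B_r}|\nabla u|^2dx\le\frac C{r^2}\|u-c^\pm\|^2_{L^2(\Omega^\pm\cap B_{2r})}+C\|u-c^\pm\|_{L^1(\partial\Omega^\pm\cap B_{2r})}.$$
Extend $|\nabla u|$ by zero and put $F=1+|\nabla u|$. By (E.1),
$$\Big(\frac1{|B_r|}\int_{B_r}F^2\Big)^{1/2}\le\frac C{|B_{Cr}|}\int_{B_{Cr}}F.$$
For radii bounded below, this also holds because $u$ is bounded in $V$. Gehring's lemma [3, Chapter 3] states that such an inequality on all discs implies $F\in L^p_{\rm loc}$ for some $p>2$. The exponent and the local bounds depend only on the constants and on the local $L^2$ norm. This proves the first assertion.

It suffices to prove (B4) for small $\varepsilon$. Let $\zeta\in W$ and $\psi=R\zeta$, which vanishes on $\Omega^-$. Put
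$$O_\varepsilon=\{x\in\Omega^+:\operatorname{dist}(x,\Sigma)<\varepsilon\},\qquad\chi_\varepsilon=\big(1-\operatorname{dist}(\cdot,\Sigma)/\varepsilon\big)^+.$$
Summing (E.1) over a covering of $O_\varepsilon$ with bounded overlap gives
$$\|\psi\|^2_{L^2(O_\varepsilon)}\le C\big(\varepsilon\|\zeta\|^2_{L^2(\Sigma)}+\varepsilon^2\|\zeta\|_W^2\big).$$
Since $|O_\varepsilon|\le C\varepsilon$, Hölder's inequality gives $\|\nabla u\|_{L^2(O_\varepsilon)}\le C\varepsilon^\delta$ with $\delta=1/2-1/p$. The support of $\chi_\varepsilon$ meets $\Gamma^{\rm N}$ in a set of length $O(\varepsilon)$. As $B(\chi_\varepsilon\psi)=\zeta$, we conclude that
$$\begin{aligned}\langle\lambda_s,\zeta\rangle=\langle\mathcal E'(s,u),\chi_\varepsilon\psi\rangle&\le C\varepsilon^\delta\|\nabla(\chi_\varepsilon\psi)\|_{L^2}+C\varepsilon^{1/2}\|\zeta\|_W+C\|\zeta\|_{L^2(\Sigma)}\\&\le C\varepsilon^\delta\big(\|\zeta\|_W+\varepsilon^{-1/2}\|\zeta\|_{L^2(\Sigma)}\big).\end{aligned}$$
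This is (B4). $\square$
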